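\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Bloc}{B_{\mathrm{loc}}}
\newcommand{\Rsgd}{R_{\mathrm{SGD}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{How Well Can Local SGD Generalize?\\ Exact Learning Curves and Bayes Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
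In Local SGD, workers train separate copies of a model and combine them periodically. The way they are combined affects which minimizer is found. \citet{gu2023} described this effect by a slow dynamics on the manifold of minimizers, and asked for its consequences for test error. This paper determines the best test error that communication can produce in a standard model of implicit regularization: noisy sparse regression, learned by a diagonal linear network with label noise and a small learning rate. We obtain (i) the exact high-dimensional test error, as a function of training time, for every stable linear communication protocol, including those with a nonconvex implicit regularizer; (ii) the minimum of this error over all protocols, together with one momentum rule that approaches it for every signal distribution, noise level and sample size; and (iii) a proof that this minimum equals the Bayes risk under an explicit condition on the signal and the noise. Under that condition, Local SGD with server momentum interpolates noisy data and is asymptotically optimal among all learning algorithms. The rule beats SGD exactly when its momentum exceeds $(K-1)/(K+1)$, where $K$ is the number of workers. Plain averaging is worse than SGD in this model.
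\end{abstract}

\section{Introduction}

Distributed training minimizes a loss $\cL(\theta)=\E_\xi[\ell(\theta;\xi)]$ with $K$ workers, each of which can perform the Stochastic Gradient Descent (SGD) update
\begin{equation}\label{eq:sgd}
\theta\gets\theta-\frac{\eta}{\Bloc}\sum_{i=1}^{\Bloc}\nabla\ell(\theta;\xi_i)
\end{equation}
on independent samples. \emph{Parallel SGD} averages the workers after every step. \emph{Local SGD} averages them once every $H$ steps. Block momentum \citep{chen2016} and DiLoCo \citep{douillard2023} also pass the average through a momentum update on the server.

These methods were introduced to save communication, but they change the test error too. \citet{lin2020} found that switching from SGD to Local SGD during training improves accuracy, whereas \citet{ortiz2021} found settings where it hurts. \citet{gu2023} derived a Slow SDE for Local SGD near a manifold of minimizers. It contains an extra drift toward low sharpness, and they hypothesized that a stronger drift is beneficial. They left two problems open: to separate the algorithms in test error, and to use the Slow SDE to design a distributed method that provably improves on SGD.

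We study the sharp form of these problems. \emph{What test error does a given way of communicating produce? Which way is best, and how does it compare with the best of all learning algorithms?}

\paragraph{Our Contributions.}
We answer these questions for label noise training of diagonal linear networks, the model used by \citet{haochen2021} and \citet{li2022} to prove that gradient noise improves generalization. The learning rate tends to zero first, and then the dimension tends to infinity.
\begin{enumerate}
\item In Section~\ref{sec:protocols}, we assign to each linear communication protocol a scalar \emph{profile}, which determines its implicit regularizer.
\item In Section~\ref{sec:curve}, we compute the test error along the training trajectory from the profile (Theorem~\ref{thm:curve}). No convexity is required.
\item In Section~\ref{sec:when}, we locate the momentum at which Local SGD overtakes SGD. We also show that every averaging protocol is worse than SGD (Theorems~\ref{thm:when} and~\ref{thm:long}).
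\item In Sections~\ref{sec:best} and~\ref{sec:bayes}, we prove our main results. We find the least error attainable by any protocol and show that block momentum approaches it (Theorem~\ref{thm:best}). When an explicit scalar function is decreasing, no estimator does better, whatever its computational cost and even if it knows the prior (Theorem~\ref{thm:bayes}).
\end{enumerate}
Appendix~\ref{app:related} discusses earlier work and the origin of the tools we use.

\section{Which Sharpness does Communication Reduce?}\label{sec:protocols}

\subsection{Linear Communication Protocols}

We use the Cooperative SGD formulation of \citet{wangjoshi2021}, but allow non-symmetric and negative weights. A \emph{protocol} has $M\ge K$ registers $\theta_1,\dots,\theta_M$, a matrix $W\in\R^{M\times M}$ with $W\one=\one$, and a constant $\alpha>0$. All registers start at the same point. In each round, the first $K$ registers (the workers) run $H=\lceil\alpha/\eta\rceil$ independent steps of \eqref{eq:sgd} while the others are idle. Then all registers are updated simultaneously by $\theta_i\gets\sum_lW_{il}\theta_l$. Let $D_\lambda:=\diag(e^{-\alpha\lambda}I_K,I_{M-K})$.

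\begin{definition}[Stable protocol]
A protocol is stable if the following hold.
\begin{enumerate}
\item $W^r\to\one\pi^\top$ as $r\to\infty$, for a vector $\pi$ with $\pi_1,\dots,\pi_K>0$.
\item $WD_\lambda$ has spectral radius less than one for every $\lambda\in(0,\infty]$.
\end{enumerate}
\end{definition}
The first condition asks for a consensus to which each worker contributes positively. The second asks for convergence on noiseless quadratics. We consider only stable protocols. Three examples will be important.
\begin{itemize}
\item \emph{SGD}, with any batch size, is the case $K=M=1$.
\item An \emph{averaging protocol} has $M=K\ge2$ and a doubly stochastic $W$ with $W^r\to\one\one^\top/K$. This covers gossip, and covers Local SGD through $W=\one\one^\top/K$.
\item \emph{Block momentum} with parameter $\beta\in[0,1)$ keeps the last two server models in two extra registers. It restarts the workers from
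\begin{equation}\label{eq:bm}
\bar\theta^{(r+1)}=\frac{1+\beta}{K}\sum_{i=1}^K\theta_i-\beta\,\bar\theta^{(r-1)}.
\end{equation}
This is the method of \citet{chen2016} with server learning rate $1+\beta$. At $\beta=0$ it is Local SGD.
\end{itemize}
DiLoCo with inner SGD is also a protocol, and it is covered whenever it is stable.

\subsection{The Slow ODE and the Profile}

\begin{assumption}[Label noise]\label{a:noise}
The sample $\xi$ takes finitely many values, and each $\ell(\cdot;\xi)$ is smooth. $\Gamma$ is a smooth embedded manifold of local minimizers of $\cL$. At each $\zeta\in\Gamma$, the kernel of $\nabla^2\cL(\zeta)$ is the tangent space, and $\mathrm{Cov}[\nabla\ell(\zeta;\xi)]=\varsigma^2\nabla^2\cL(\zeta)$ for a constant $\varsigma>0$.
\end{assumption}
The covariance identity holds at interpolators of the square loss when a fresh random $\pm\varsigma$ is added to each sampled label.

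Let $\psi(x):=(e^{-x}-1+x)/x$ with $\psi(0)=0$, as in \citet{gu2023}. This function increases from $0$ to $1$. For $\lambda>0$, let $V_\lambda$ be the unique solution of $V=W(D_\lambda VD_\lambda+I-D_\lambda^2)W^\top$, and set
\begin{equation}\label{eq:b}
b(\lambda):=\sum_{i=1}^K\pi_i\Big[\psi(2\alpha\lambda)+\big(1-\psi(2\alpha\lambda)\big)(V_\lambda)_{ii}\Big].
\end{equation}

\begin{proposition}\label{prop:profile}
The function $b$ extends to a positive Lipschitz function on $[0,\infty)$ with a finite positive limit at infinity. Call $a:=b/b(0)$ the \emph{profile} of the protocol.
\begin{enumerate}
\item SGD has $a\equiv1$.
\item An averaging protocol has a nondecreasing profile with $a(\lambda)\ge1+(K-1)\psi(2\alpha\lambda)$.
\item Block momentum is stable, and its profile is
\begin{equation}\label{eq:kappa}
a(\lambda)=1+(\kappa-1)\psi(2\alpha\lambda),\qquad \kappa:=K\,\frac{1-\beta}{1+\beta}.
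\end{equation}
\end{enumerate}
\end{proposition}

Write $f(\lambda):=\int_0^\lambda a$, and let $\nabla_\Gamma$ denote the gradient along $\Gamma$.

\begin{theorem}[Slow ODE]\label{thm:ode}
Let Assumption~\ref{a:noise} hold, and let $\zeta:[0,T]\to\Gamma$ solve
\begin{equation}\label{eq:ode}
\dot\zeta=-\frac{\varsigma^2b(0)}{4\Bloc}\,\nabla_\Gamma\tr f\big(\nabla^2\cL(\zeta)\big).
\end{equation}
Start the protocol at $\zeta(0)$, and let $\theta_{i,h}$ be register $i$ after $h$ local steps in total. Then, as $\eta\to0$, $\max_{i}\max_{h\le T/\eta^2}\|\theta_{i,h}-\zeta(h\eta^2)\|\to0$ in probability.
\end{theorem}

Equation \eqref{eq:ode} is due to \citet{li2022} for SGD and to \citet{gu2023} for Local SGD. The general form is the starting point for our analysis of test error. By \eqref{eq:kappa}, block momentum acts like Local SGD with $\kappa$ workers, where $\kappa$ can be less than one.

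\section{Theoretical Analysis of the Test Error: The Learning Curve}\label{sec:curve}

\paragraph{Sparse regression.}
Fix $\sigma,\delta>0$ and a distribution $\mu$ on an interval $[A_-,A_+]\subset(0,\infty)$. Throughout, $A$ denotes a sample from $\mu$.

\begin{assumption}[Data]\label{a:data}
The target $w^*\in\R^d$ has a uniformly random support $S$ of size $k$. Its nonzero entries are independent, with uniform signs and magnitudes $A_j\sim\mu$. The $n$ training examples are $x_i\sim\mathcal N(0,I_d)$ and $y_i=x_i^\top w^*+\sigma\sqrt k\,\varepsilon_i$ with $\varepsilon_i\sim\mathcal N(0,1)$, where $w^*$, the $x_i$ and the $\varepsilon_i$ are independent. As $d\to\infty$,
\[
k\to\infty,\qquad k\le d^{\gamma}\ \text{ for a fixed }\gamma<1,\qquad \frac{n}{2k\log(d/k)}\to\delta .
\]
\end{assumption}
The normalized excess test loss of a predictor $w$ is $\cR(w):=\|w-w^*\|_2^2/k$. We call it the \emph{risk}. The zero predictor has limiting risk $\E A^2$.

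\paragraph{The network.}
The parameter is $\theta=(u,v)\in\R^{2d}$, and we write
\[
z_j^+=u_j^2/4,\qquad z_j^-=v_j^2/4,\qquad w=z^+-z^-,\qquad s=z^++z^- .
\]
We train on $\frac12(x_i^\top w-y_i\pm\varsigma)^2$, with the index and the sign redrawn for every sample. This fresh label noise is distinct from the noise $\varepsilon_i$, which is fixed in the data.

Let $X\in\R^{n\times d}$ have rows $x_i^\top/\sqrt n$ and columns $X_j$, and let $Y=y/\sqrt n$. We call $w$ an \emph{interpolator} if $Xw=Y$. For large $d$, the matrix $X$ has rank $n$ almost surely. Assumption~\ref{a:noise} then holds for $\Gamma=\{u,v>0:Xw=Y\}$, and the positive eigenvalues of the Hessian on $\Gamma$ are those of
\[
G(s):=\sum_js_jX_jX_j^\top .
\]
As in Post-local SGD \citep{lin2020}, all protocols start from a common trained model.

\begin{assumption}[Checkpoint]\label{a:init}
The initial point lies in $\Gamma$ and satisfies $\log z_j^\pm=-\Lambda_j\pm X_j^\top\nu_0$ for some $\nu_0\in\R^n$. Here $\max_j|\Lambda_j/\Lambda-1|\to0$ in probability, for a sequence $\Lambda$ with $\Lambda/\log d\to\infty$.
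\end{assumption}
Given the $\Lambda_j$, this point exists and is unique: it minimizes $\sum_{j,\pm}z_j^\pm(\log z_j^\pm-1+\Lambda_j)$ subject to $Xw=Y$. For $\Lambda_j=\Lambda$ it is the interpolator selected by gradient flow from $z^\pm=e^{-\Lambda}\one$ \citep{woodworth2020}. The assumption also covers SGD pre-training from unit scale. Starting at the point with $\Lambda_j=0$, the Slow ODE of SGD passes through the points with $\Lambda_j=\Lambda\|X_j\|_2^2$, as \eqref{eq:mirror} below shows.

We measure time in units of $4\Bloc\Lambda/(\varsigma^2b(0)\eta^2)$ steps. From now on, $w(t)$ is the predictor along the Slow ODE in these units. It is defined for all $t\ge0$ (Lemma~\ref{lem:mirror}).

\subsection{Difficulty of Passing from the Slow ODE to the Test Error}

The usual argument shows that training converges to the minimizer of a regularizer, and then studies that minimizer. Two things prevent this here. First, $\tr f(G(s))$ couples all coordinates through the spectrum of a matrix whose weights depend on the data. Second, the regularizers that improve on SGD turn out to be nonconvex. Their global minimizers do not tell us where training goes, so we have to follow the trajectory.

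\subsection{The Exact Learning Curve}

\begin{definition}[Learning curve]\label{def:curve}
Given a profile $a$, let $m(t,A)$ and $\tau(t)>0$ solve
\begin{align}
m(t,A)&=\frac1{1+t}\Big(1+\int_0^ta\big((A-\tau(t')m(t',A))_+\big)\,\dd t'\Big),\label{eq:m}\\
\delta\,\tau(t)^2&=\sigma^2+\E\min\{A,\ \tau(t)\,m(t,A)\}^2.\label{eq:tau}
\end{align}
The learning curve is $R_a(t):=\delta\tau(t)^2-\sigma^2$.
\end{definition}

\begin{theorem}\label{thm:curve}
Let Assumptions~\ref{a:data} and~\ref{a:init} hold. For every stable protocol, the system \eqref{eq:m}--\eqref{eq:tau} has a unique continuous solution. For every $T>0$, as $d\to\infty$,
\[
\sup_{t\le T}\big|\cR(w(t))-R_a(t)\big|\to0\quad\text{in probability.}
\]
The same holds for every register of the discrete algorithm if $\eta\to0$ sufficiently fast with $d$.
\end{theorem}

For SGD we have $m\equiv1$, so the curve is constant:
\begin{equation}\label{eq:rsgd}
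\Rsgd=\delta\tau_0^2-\sigma^2,\qquad\text{where}\quad\delta\tau_0^2=\sigma^2+\E\min\{A,\tau_0\}^2 .
\end{equation}
This value does not depend on the batch size or on $\varsigma$. Every protocol starts from $R_a(0)=\Rsgd$.

\paragraph{Technical Contribution.}
Lemma~\ref{lem:decouple} shows that the gradient of the spectral regularizer is close to that of the separable penalty $\sum_jf(s_j)$. The estimate is uniform over the relevant weights, so it applies to weights that depend on the data. We then show that at each time the nonconvex flow nearly solves a convex weighted $\ell_1$ problem, whose weights are integrals over the past. This problem has quadratic growth, including in the $d-k$ irrelevant coordinates. A Gronwall argument can therefore exclude a growing error in spurious features, without any sample splitting.

\subsection{Interpretation of the Learning Curve}

The proof shows that a coefficient of magnitude $A$ is estimated as $(A-\tau m)_+$. The remaining residual is memorized by irrelevant coordinates, whose total contribution to the risk vanishes. A learned feature creates a Hessian eigenvalue of order one, whereas memorization is spread over many eigenvalues near zero. The profile is therefore the price of a feature relative to the price of memorization, and $m$ is its running average.

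Averaging reduces the variance of the iterate in every direction. In sharp directions a worker regains that variance early in the next round, and in flat directions it does not. Hence averaging raises the relative price of features. Server momentum adds variance that persists in the flat directions, and so lowers this price.

\section{The Effect of Communication on Generalization}

\subsection{When does Local SGD Beat SGD?}\label{sec:when}

\begin{theorem}\label{thm:when}
Suppose that SGD does better than the zero predictor, that is, $\Rsgd<\E A^2$. Then the following hold for all $\alpha>0$ and $t>0$.
\begin{enumerate}
\item Every averaging protocol has $R_a(t)>\Rsgd$.
\item For block momentum, $R_a(t)-\Rsgd$ has the same sign as $\frac{K-1}{K+1}-\beta$.
\end{enumerate}
\end{theorem}

Training longer does not help the averaging protocols. For a nondecreasing profile, let $x_\tau(A)=0$ if $A\le\tau$, and otherwise let $x_\tau(A)$ solve $x+\tau a(x)=A$. Let $\tau_\infty$ be the unique positive solution of $\delta\tau^2=\sigma^2+\E(A-x_\tau(A))^2$, and put $R_a^\infty:=\delta\tau_\infty^2-\sigma^2$.

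\begin{theorem}\label{thm:long}
Let Assumptions~\ref{a:data} and~\ref{a:init} hold, and let $a$ be nondecreasing. There is a constant $C$ such that, with probability tending to one,
\[
|\cR(w(t))-R_a^\infty|\le Ct^{-1/2}+o(1)\quad\text{simultaneously for all }t\ge1 .
\]
As $\sigma\to0$, $R_a^\infty$ tends to zero if $\delta>\E a(A)^2$, and stays bounded away from zero if $\delta<\E a(A)^2$. For averaging protocols with fixed $\alpha$, $R_a^\infty\to\E A^2$ as $K\to\infty$.
\end{theorem}

At low noise, Local SGD thus needs $\E[(1+(K-1)\psi(2\alpha A))^2]$ times as many examples as SGD. This factor tends to $K^2$ for large $\alpha$. With many workers, Local SGD loses everything that the checkpoint had learned.

\subsection{The Best Protocol}\label{sec:best}

Let $U(\tau):=\E[A^2\,\one\{A\le\tau\}]$ be the signal energy below level $\tau$, and define
\begin{equation}\label{eq:star}
\Delta(\tau):=\frac{\sigma^2+U(\tau)}{\tau^2},\qquad \tau_\star:=\max\{\tau>0:\Delta(\tau)\ge\delta\},\qquad R_\star:=U(\tau_\star).
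\end{equation}
Since $U$ is bounded, nondecreasing and right-continuous, the maximum exists and $\Delta(\tau_\star)=\delta$. In particular, $R_\star=\delta\tau_\star^2-\sigma^2$.

\begin{theorem}[The limit of communication]\label{thm:best}
The following hold for all $\mu$, $\sigma$ and $\delta$.
\begin{enumerate}
\item Every stable protocol satisfies $R_a(t)\ge R_\star$ for all $t\ge0$.
\item For any fixed $K\ge1$, block momentum satisfies $R_a(t)\to R_\star$ as $\alpha\to\infty$, $\beta\to1$ and $t\to\infty$, at arbitrary relative rates.
\end{enumerate}
\end{theorem}

Rule \eqref{eq:bm} uses no knowledge of $k$, $\mu$ or $\sigma$, and it needs no early stopping along the learning curve. Adding workers, adding server memory or changing the topology cannot improve on its limit.

\subsection{Bayes Optimality}\label{sec:bayes}

Let $\mathsf B_n:=\inf_{\hat w}\E\,\cR(\hat w)$ be the Bayes risk. The infimum is over all measurable functions of the $n$ examples, which may depend on $k$, $\mu$ and $\sigma$.

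\begin{theorem}[Bayes optimality]\label{thm:bayes}
Let Assumption~\ref{a:data} hold, and suppose that $\Delta$ is strictly decreasing. Then $\mathsf B_n\to R_\star$ for every $\delta>0$. Consequently, block momentum with any number of workers satisfies
\[
\lim_{\alpha\to\infty,\ \beta\to1,\ t\to\infty}R_a(t)=\lim_{d\to\infty}\mathsf B_n .
\]
\end{theorem}

If $\mu$ has a density $p$, the hypothesis holds when $\tau^3p(\tau)<2\sigma^2+2U(\tau)$ for all $\tau$. This covers every bounded density at a sufficiently high noise level. It also covers arbitrarily high signal-to-noise ratios. Suppose that $\tau p(\tau)$ is nonincreasing on $[A_-,A_+]$, as for the power laws $p(\tau)\propto\tau^{-q}$ with $q\ge1$. Then $2U(\tau)\ge\tau p(\tau)(\tau^2-A_-^2)$, so it suffices that $2\sigma^2>A_-^3p(A_-)$.

\paragraph{Example: Features on many scales.}
Let $\log A$ be uniform on $[0,\log A_+]$, and take $\sigma=1$ and $\delta=1/2$. Then $U(\tau)=(\tau^2-1)/(2\log A_+)$ on $[1,A_+]$. For large $A_+$, equations \eqref{eq:rsgd} and \eqref{eq:star} and Theorem~\ref{thm:long} give the following limiting risks.
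\begin{center}
\begin{tabular}{ll}
\hline
Local SGD, as $K\to\infty$ & $(A_+^2-1)/(2\log A_+)$\\
SGD, any batch size & $(1+o(1))\,eA_+/2$\\
Block momentum, as in Theorem~\ref{thm:best} & $1/(2\log A_+-2)$\\
Bayes risk & $1/(2\log A_+-2)$\\
\hline
\end{tabular}
\end{center}
The three algorithms use the same network, data and checkpoint, and all of them interpolate.

\section{Discussion}

\paragraph{Connection to the view that a stronger drift is better.}
\citet{gu2023} expected a finite $\eta H$ to generalize somewhere between SGD and the limit $\eta H=\infty$, and hence better than SGD. Theorem~\ref{thm:when} shows that this can fail. A finite $\eta H$ amplifies different eigenvalues by different factors, which changes the solution selected. Their hypothesis about multiplying the entire drift by a constant is not contradicted. Neither are their experiments, which concern other models.

\paragraph{Connection to message passing.}
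Up to normalization and the convention at atoms of $\mu$, the equation $\Delta(\tau)=\delta$ is the fixed-point equation of Bayesian approximate message passing at sublinear sparsity \citep{takeuchi2024}. That algorithm is designed from the prior. Theorem~\ref{thm:best} says that the best protocol matches it, even when the equation has several solutions. Our proofs do not use this correspondence.

\paragraph{The order of limits.}
The protocol is fixed while $d\to\infty$. Sending $\alpha\to\infty$ at fixed $d$ would restore the regularizer of SGD. Except in Theorem~\ref{thm:long}, the horizon $T$ is also fixed while $d\to\infty$. For nonconvex regularizers we make no claim about $t\to\infty$ at fixed $d$. The Bayes lower bound has no such restriction.

\section{Conclusions}

We computed the test error of every stable linear communication protocol in noisy sparse regression and found the best value that any of them can reach. Plain averaging is worse than SGD. Server momentum reverses the comparison at $\beta=(K-1)/(K+1)$, and reaches the Bayes risk whenever $\Delta$ is strictly decreasing. The main limitations are that the test error results concern one architecture with Gaussian inputs and label noise, and that we give no explicit bound on how small $\eta$ must be. Whether communication can make nonlinear networks Bayes optimal remains open.

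\begin{thebibliography}{99}\small
\bibitem[Agarwala(2026)]{agarwala2026} A.~Agarwala. High dimensional theory of two-phase optimizers. arXiv:2603.26954, 2026.
\bibitem[Berthier(2025)]{berthier2025} R.~Berthier. Diagonal linear networks and the Lasso regularization path. arXiv:2509.18766, 2025.
\bibitem[Blanc et~al.(2020)]{blanc2020} G.~Blanc, N.~Gupta, G.~Valiant, P.~Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. \emph{COLT}, 2020.
\bibitem[Cand\`es et~al.(2008)]{candes2008} E.~Cand\`es, M.~Wakin, S.~Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. \emph{J. Fourier Anal. Appl.}, 2008.
\bibitem[Celentano and Montanari(2022)]{celentano2022} M.~Celentano, A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 2022.
\bibitem[Chandrasekaran et~al.(2012)]{chandra2012} V.~Chandrasekaran, B.~Recht, P.~Parrilo, A.~Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 2012.
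\bibitem[Chen and Huo(2016)]{chen2016} K.~Chen, Q.~Huo. Scalable training of deep learning machines by incremental block training with intra-block parallel optimization and blockwise model-update filtering. \emph{ICASSP}, 2016.
\bibitem[Damian et~al.(2021)]{damian2021} A.~Damian, T.~Ma, J.~D. Lee. Label noise SGD provably prefers flat global minimizers. \emph{NeurIPS}, 2021.
\bibitem[Douillard et~al.(2023)]{douillard2023} A.~Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.
\bibitem[Gordon(1988)]{gordon1988} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem[Gu et~al.(2023)]{gu2023} X.~Gu, K.~Lyu, L.~Huang, S.~Arora. Why (and when) does Local SGD generalize better than SGD? \emph{ICLR}, 2023.
\bibitem[Gu et~al.(2024)]{gu2024} X.~Gu, K.~Lyu, S.~Arora, J.~Zhang, L.~Huang. A quadratic synchronization rule for distributed deep learning. \emph{ICLR}, 2024.
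\bibitem[HaoChen et~al.(2021)]{haochen2021} J.~Z. HaoChen, C.~Wei, J.~D. Lee, T.~Ma. Shape matters: Understanding the implicit bias of the noise covariance. \emph{COLT}, 2021.
\bibitem[Kaushik et~al.(2024)]{kaushik2024} C.~Kaushik, J.~Romberg, V.~Muthukumar. Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. arXiv:2406.02769, 2024.
\bibitem[Li et~al.(2022)]{li2022} Z.~Li, T.~Wang, S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem[Li et~al.(2025)]{li2025} X.~Li, H.~Wen, K.~Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. \emph{NeurIPS}, 2025.
\bibitem[Lin et~al.(2020)]{lin2020} T.~Lin, S.~U. Stich, K.~K. Patel, M.~Jaggi. Don't use large mini-batches, use Local SGD. \emph{ICLR}, 2020.
\bibitem[Luneau et~al.(2020)]{luneau2020} C.~Luneau, J.~Barbier, N.~Macris. Information theoretic limits of learning a sparse rule. \emph{NeurIPS}, 2020.
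\bibitem[M\'easson et~al.(2008)]{measson2008} C.~M\'easson, A.~Montanari, R.~Urbanke. Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem[Ortiz et~al.(2021)]{ortiz2021} J.~J.~G. Ortiz, J.~Frankle, M.~Rabbat, A.~Morcos, N.~Ballas. Trade-offs of Local SGD at scale: An empirical study. arXiv:2110.08133, 2021.
\bibitem[Pesme and Flammarion(2023)]{pesme2023} S.~Pesme, N.~Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}, 2023.
\bibitem[Reeves and Pfister(2019)]{reeves2019} G.~Reeves, H.~Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem[Takeuchi(2024)]{takeuchi2024} K.~Takeuchi. Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320, 2024.
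\bibitem[Wang et~al.(2022)]{wang2022} G.~Wang, K.~Donhauser, F.~Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{AISTATS}, 2022.
\bibitem[Wang and Johansson(2026)]{wang2026} Z.~Wang, M.~Johansson. Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899, 2026.
\bibitem[Wang and Joshi(2021)]{wangjoshi2021} J.~Wang, G.~Joshi. Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms. \emph{JMLR}, 2021.
\bibitem[Wojtaszczyk(2010)]{woj2010} P.~Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 2010.
\bibitem[Woodworth et~al.(2020)]{woodworth2020} B.~Woodworth et al. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\end{thebibliography}

\appendix

\section{Additional Related Works}\label{app:related}

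\paragraph{Implicit regularization near a manifold.}
\citet{blanc2020}, \citet{damian2021} and \citet{li2022} showed that label noise SGD reduces the trace of the Hessian. \citet{haochen2021} and \citet{li2022} proved sparse recovery from noiseless data. \citet{gu2024} extended the Slow SDE of Local SGD to $H\sim\eta^{-2}$. \citet{li2025} showed that Adam reduces a different sharpness measure, which favors sparsity in diagonal networks. \citet{agarwala2026} analyzes the optimization dynamics of server momentum in high dimension, and \citet{wang2026} relate disagreement between workers to flatness. To our knowledge, none of these works computes a test error curve for a protocol's implicit bias or compares it with the Bayes risk. Our proof of Theorem~\ref{thm:ode} borrows the grouping of rounds into long blocks from \citet{gu2023}.

\paragraph{Diagonal networks and reweighting.}
The entropy description of diagonal networks appears in \citet{woodworth2020}. Rescaling time by the logarithm of the initialization is used by \citet{pesme2023} and \citet{berthier2025} for noiseless gradient flow. Equation \eqref{eq:m} resembles a time-averaged form of reweighted $\ell_1$ minimization \citep{candes2008}. \citet{kaushik2024} give exact asymptotics for reweighted least squares with fresh batches.

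\paragraph{Sparse regression.}
\citet{wang2022} proved consistency of minimum $\ell_1$ interpolation of noisy data. \citet{celentano2022} proved a gap between convex penalties and Bayesian message passing at linear sparsity. Parts (b) and (c) of Lemma~\ref{lem:geom} are versions, with sharp constants, of a standard Gaussian width bound \citep{chandra2012} and of the quotient property \citep{woj2010}. The Bayes risk at sublinear sparsity was studied for discrete priors by \citet{luneau2020}. Our proof of Theorem~\ref{thm:bayes} uses the area argument of coding theory \citep{measson2008}, with one example added at a time as in \citet{reeves2019}.

\section{Proof Outline of Main Theorems}

Appendix~\ref{app:ode} derives the Slow ODE and the profiles. Appendix~\ref{app:curve} proves the learning curve in four steps. We compute the $\ell_1$ cost of memorizing a residual, decouple the spectral regularizer, write the flow as a family of weighted $\ell_1$ problems, and compare their solutions with Definition~\ref{def:curve}. Appendix~\ref{app:effect} analyzes the resulting scalar equations. It ends with Bayes optimality: if some estimator had risk below $R_\star$, the examples would carry too little information to identify the support, although we know that they identify almost all of it for large $\delta$.

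\section{Deriving the Slow ODE}\label{app:ode}

\subsection{Proof of Proposition~\ref{prop:profile}}

Write $\rho=e^{-\alpha\lambda}$, $E=\diag(I_K,0)$ and $g=\sum_{i\le K}\pi_i>0$. Let $\mathcal T_\rho(V)=WD_\lambda VD_\lambda W^\top$. Then
\[
V_\lambda=(1-\rho^2)(I-\mathcal T_\rho)^{-1}(WEW^\top)
\]
is positive semidefinite and rational in $\rho$. By stability it has no pole in $[0,1)$.

The eigenvalue $1$ of $W$ is simple, and its other eigenvalues lie in the open unit disc. The corresponding eigenvalue of $WD_\lambda$ is $1-g(1-\rho)+O((1-\rho)^2)$. Hence, for any fixed matrix $Z$,
\[
(I-\mathcal T_\rho)^{-1}(Z)=\frac{\pi^\top Z\pi}{2g(1-\rho)}\one\one^\top+O(1)\qquad\text{as }\rho\to1.
\]
It follows that $V_\lambda\to g^{-1}\sum_{i\le K}\pi_i^2\,\one\one^\top$. Thus $V_\lambda$ is smooth in $\rho\in[0,1]$, and $b$ is Lipschitz. We have $b(0)=\sum_{i\le K}\pi_i^2$, $b(\infty)=g$, and $b(\lambda)\ge g\psi(2\alpha\lambda)>0$ for $\lambda>0$. For SGD, $V_\lambda=1$ and $b\equiv1$.

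For an averaging protocol, $\pi=\one/K$ and $WD_\lambda=\rho W$. Put $\omega_r=\|W^r\|_F^2$. Since $\|W\|_{\mathrm{op}}=1$, this sequence is nonincreasing from $\omega_0=K$ to its limit $1$. Summation by parts gives
\[
\tr V_\lambda=(1-\rho^2)\sum_{r\ge1}\rho^{2r-2}\omega_r=\omega_1-\sum_{r\ge1}\rho^{2r}(\omega_r-\omega_{r+1}).
\]
So $\tr V_\lambda$ lies in $[1,K]$ and is nondecreasing in $\lambda$. Both claims follow from $a=K-(1-\psi)(K-\tr V_\lambda)$.

For block momentum, the range of $WD_\lambda$ lies in the plane where all workers equal the current server model. On this plane the characteristic polynomial is $x^2-(1+\beta)\rho x+\beta$. Its roots are $1$ and $\beta$ when $\rho=1$, and lie in the open unit disc when $0\le\rho<1$. The vector $\pi$ equals $1/\kappa$ on each worker and $-\beta/(1-\beta)$ on each server register. This proves stability.

For a worker $i$, $(V_\lambda)_{ii}$ is the stationary variance of
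\[
x_{r+1}=(1+\beta)\rho\,x_r-\beta x_{r-1}+\chi_r,\qquad \mathrm{Var}\,\chi_r=(1+\beta)^2(1-\rho^2)/K,
\]
with independent centered $\chi_r$. The variance formula for a second-order autoregression gives
\[
(V_\lambda)_{ii}=\frac{(1+\beta)\,\mathrm{Var}\,\chi_r}{(1-\beta)(1+\beta)^2(1-\rho^2)}=\frac1\kappa .
\]
Substituting in \eqref{eq:b} gives $b=K\kappa^{-2}(1+(\kappa-1)\psi)$. \qed

\subsection{Proof of Theorem~\ref{thm:ode}}

Fix a compact neighborhood $\mathcal K\subset\Gamma$ of the trajectory, and let $\Pi$ be the smooth nearest-point projection onto $\Gamma$ near $\mathcal K$. Constants below are uniform on $\mathcal K$. The weighted mean $\hat\theta=\sum_{i\le M}\pi_i\theta_i$ is unchanged by communication. Put $\epsilon=\eta^{0.49}$, and split training into blocks of $N=\lceil\eta^{-1/4}\rceil$ rounds. A block \emph{starts well} if $\phi=\Pi(\hat\theta)\in\mathcal K$ and every register is within $\epsilon$ of $\phi$.

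\paragraph{Linearization within a block.}
Condition on a block that starts well. Let $P$ be the orthogonal projector onto the tangent space at $\phi$, and let $x_i=\theta_i-\phi$. Write $\chi(\theta)$ for the centered minibatch noise of a given worker and step. A local step is
\begin{equation}\label{eq:step}
x_i\gets(I-\eta\nabla^2\cL(\phi))x_i-\eta\chi(\phi)-\eta[\chi(\theta_i)-\chi(\phi)]-\eta\big[\tfrac12\nabla^3\cL(\phi)[x_i,x_i]+O(\|x_i\|^3)\big].
\end{equation}
In an eigendirection with eigenvalue $\lambda>0$, the linear part of a round acts on the registers as $WD_\lambda+O(\eta)$. These $\lambda$ lie in a compact subset of $(0,\infty)$, so the $r$-th power is $O(\varrho^r)$ for a fixed $\varrho<1$. In tangent directions a round acts as $W$, and $W^r=\one\pi^\top+O(\varrho^r)$ after increasing $\varrho$ if necessary. Since $P\sum_i\pi_ix_i=0$ initially, the response to the initial condition is $O(\varrho^r\epsilon)$ in round $r$.

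Let $\tilde x_i$ be the linear response to the terms $-\eta\chi(\phi)$. These are independent, bounded, centered, and normal to $\Gamma$ by Assumption~\ref{a:noise}. At any step, the squared bounds on their contributions to $\tilde x_i$ sum to $O(\eta^2H)=O(\eta)$. Thus $\E\|\tilde x_i\|^4=O(\eta^2)$. By Hoeffding's inequality, $\|\tilde x_i\|\le\sqrt\eta\log(1/\eta)$ throughout the block, except with probability $O(\eta^{10})$.

Stop when some $\|x_i\|$ exceeds a large constant multiple of $\epsilon$. Up to that time, the response to the third term of \eqref{eq:step} is a sum of $O(NH)$ martingale differences of size $O(\eta\epsilon)$. By Azuma's inequality and a union bound over the steps, it is $O(\epsilon\sqrt{N\eta}\log(1/\eta))=o(N\eta)$, except with probability $O(\eta^{10})$. The response to the last term is $O(N\epsilon^2)$. Hence in round $r$,
\begin{equation}\label{eq:lin}
x_i=\tilde x_i+O(\varrho^r\epsilon+N\epsilon^2).
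\end{equation}
The constant multiplying $\varrho^r\epsilon$ does not depend on the stopping level. So the stopping time is not reached, and $x_i=o(\epsilon)$ at the end of the block.

\paragraph{Motion along the manifold.}
Apply $P$ to \eqref{eq:step}, multiply by $\pi_i$, and sum over workers and steps. By \eqref{eq:lin}, replacing $x_i$ by $\tilde x_i$ in the quadratic term costs $O(\epsilon^2+N^2\epsilon^3)=o(N\eta)$. At the end of the block we therefore have
\[
P(\hat\theta-\phi)=Z+o(N\eta),\qquad Z:=-\frac\eta2\sum_{\text{steps}}\sum_{i\le K}\pi_i\,P\nabla^3\cL(\phi)[\tilde x_i,\tilde x_i].
\]
For a normal vector $q$ and a tangent vector $p$, we have $\Pi(\phi+q+p)=\phi+p+O((\|q\|+\|p\|)\|p\|)$. On the event above, $\|Z\|=O(N\eta\log^2(1/\eta))=o(\epsilon)$. Thus the next base point is $\phi'=\phi+Z+o(N\eta)$, and the next block starts well provided $\phi'\in\mathcal K$.

\paragraph{The mean drift.}
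The components of $\tilde x$ along distinct vectors of an orthonormal eigenbasis are uncorrelated. Put $v_0=\eta\varsigma^2/(2\Bloc)$. In a direction with eigenvalue $\lambda>0$, the covariance of the registers at the start of round $r$ follows the recursion defining $v_0V_\lambda$, up to relative errors $O(\eta)$. It therefore equals $v_0(V_\lambda+O(\eta+\varrho^r))$. After $h$ further steps, the variance of worker $i$ is
\[
v_0\big(1-e^{-2\lambda\eta h}+e^{-2\lambda\eta h}(V_\lambda)_{ii}+O(\eta+\varrho^r)\big).
\]
The average of $e^{-2\lambda\eta h}$ over a round is $1-\psi(2\alpha\lambda)+O(\eta)$. Summing over the eigenpairs $(\lambda,e)$ with $\lambda>0$ gives
\[
\E Z=-NH\eta^2\Big(\frac{\varsigma^2}{4\Bloc}\sum_{(\lambda,e)}b(\lambda)P\nabla^3\cL(\phi)[e,e]+o(1)\Big).
\]
The sum is $b(0)\nabla_\Gamma\tr f(\nabla^2\cL(\phi))$. This vector field is smooth, because the Hessian has constant rank on $\Gamma$ and $b$ is analytic on $(0,\infty)$.

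There are $O(1/(N\eta))$ blocks, and $\E\|Z\|^2=O(N^2\eta^2)$. By Doob's inequality, the partial sums of $Z$ minus its conditional mean tend to zero uniformly in probability. Until they leave $\mathcal K$, the base points thus follow an Euler scheme for \eqref{eq:ode} with total error $o(1)$. Gronwall's inequality shows that they track $\zeta$ and so stay in $\mathcal K$. All registers are within $O(\epsilon)$ of the current base point. \qed

\section{Deriving the Learning Curve}\label{app:curve}

\subsection{Additional Notations}

Let $J=[d]\setminus S$ and $L=\log(d/k)$. For vectors in $\R^d$ we use the normalized quantities
\[
\langle p,q\rangle=\frac1k\sum_jp_jq_j,\qquad |p|_2=\langle p,p\rangle^{1/2},\qquad |p|_1=\frac1k\sum_j|p_j|.
\]
Without a subscript, $|p|$ is the entrywise absolute value. Double bars denote the usual norms. A vector is \emph{tame} if $|p|_1+|p|_2=O(1)$. Statements about tame vectors hold uniformly over all vectors obeying any fixed bound. Constants do not depend on $d$. Define
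\[
Q(w):=\sqrt{\delta\big(\sigma^2+|w-w^*|_2^2\big)}.
\]

\subsection{The Cost of Memorization}

\begin{lemma}\label{lem:geom}
With probability tending to one, the following hold simultaneously.
\begin{enumerate}
\item[(a)] $\max_j\big|\|X_j\|_2^2-1\big|=o(1)$.
\item[(b)] Every interpolator satisfies $|w_J|_1\ge(1-o(1))Q(w)$.
\item[(c)] For every $\bar w$ supported on $S$, there is an interpolator $w^\circ$ with $w^\circ_S=\bar w_S$ and $|w_J^\circ|_1\le(1+o(1))Q(\bar w)$.
\item[(d)] For all tame $p,s\ge0$, $\sum_{j\ne l}p_js_l(X_j^\top X_l)^2=o(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $w^*$. We use the standard bound that a standard Gaussian $n\times q$ matrix has operator norm at most $\sqrt n+\sqrt q+x$, except with probability $e^{-x^2/2}$. Part (a) follows from chi-square concentration, since $\log d=o(n)$. For (b) and (c), it suffices to prove the claims up to a factor $1-\epsilon$ for each fixed $\epsilon\in(0,1)$. Let $X_0=(\varepsilon_i)_{i\le n}/\sqrt n$, which we treat as an extra column.

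(b) A vector $w$ interpolates exactly when $(-\sigma\sqrt k,\,w-w^*)$ is in the kernel of $[X_0,X]$. We use the theorem of \citet{gordon1988}: for a closed set $\mathcal E$ of unit vectors and a standard Gaussian matrix $Z$ with $n$ rows,
\[
\min_{e\in\mathcal E}\|Ze\|_2\ge\sqrt{n-1}-\E\sup_{e\in\mathcal E}g^\top e-x
\]
except with probability $e^{-x^2/2}$, where $g$ is a standard Gaussian vector. Let $\mathcal E$ consist of the unit vectors with $\|e_J\|_1\le(1-\epsilon)\sqrt{\delta k}$. On this set,
\[
g^\top e\le\|g_{S\cup\{0\}}\|_2+\sqrt{2L}\,\|e_J\|_1+\big\|(|g_J|-\sqrt{2L})_+\big\|_2 .
\]
Since $\E(|g_j|-\sqrt{2L})_+^2\le e^{-L}=k/d$, the expected supremum is at most $(1-\epsilon+o(1))\sqrt n$. So the kernel misses $\mathcal E$, which is (b).

(c) Take an $n^{-1/2}$-net of the unit sphere of $\R^n$ of size $\exp(O(n\log n))$. For a fixed unit vector $e$, the events $\sqrt n\,X_j^\top e\ge(1-\epsilon)\sqrt{2L}$, $j\in J$, are independent. Each has probability $\exp(-((1-\epsilon)^2+o(1))L)$. For large $d$, the probability that none occurs is at most $\exp(-k(d/k)^\epsilon)$. As $n\log n=O(k\log^2d)$, a union bound covers the net.

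By (a), every unit vector $e$ then satisfies $\sqrt n\max_{j\in J}X_j^\top e\ge(1-\epsilon)\sqrt{2L}-2$. Hence the convex hull of $\{\pm X_j\}_{j\in J}$ contains the centered ball of radius $(1-\epsilon-o(1))/\sqrt{\delta k}$. Also $\|[X_0,X_S]\|_{\mathrm{op}}\le1+o(1)$, so $\|Y-X\bar w\|_2\le(1+o(1))\sqrt{k/\delta}\,Q(\bar w)$. Representing this residual by the columns in $J$ proves (c).

(d) Let $q=\lfloor\sqrt k\rfloor$. A tame $p\ge0$ satisfies $\sum_jp_j\le Ck$ and $\max_jp_j\le Ck/q$. It is therefore $Ck/q$ times a convex combination of indicators of sets of size at most $q$. The same holds for $s$. So the sum in (d) is at most
\begin{equation}\label{eq:off}
(Ck/q)^2\max_{|\mathcal I|=2q}\ \sum_{j\ne l\in\mathcal I}(X_j^\top X_l)^2 .
\end{equation}
Fix $\mathcal I$, and let $P_l$ project onto the span of the columns in $\mathcal I$ that precede $X_l$. The inner sum is at most $2\|X_{\mathcal I}\|_{\mathrm{op}}^2\sum_{l\in\mathcal I}\|P_lX_l\|_2^2$. Revealing the columns in order shows that $n\sum_l\|P_lX_l\|_2^2$ is chi-square with $q(2q-1)$ degrees of freedom. Except with probability $2d^{-3q}$, this variable is $O(q^2+q\log d)$ and $\|X_{\mathcal I}\|_{\mathrm{op}}\le2$. There are at most $d^{2q}$ sets. Since $\log d=O(L)$, the quantity \eqref{eq:off} is $O(k/L+k/q)=o(k)$.
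\end{proof}

We work on this event from now on. By (b), an interpolator with $|w|_1=O(1)$ is tame.

\begin{lemma}[Quadratic growth]\label{lem:growth}
Let $\varphi_j$, $j\in S$, be convex functions, and let $F(w)=\frac1k\sum_{j\in S}\varphi_j(w_j)+|w_J|_1$. Suppose that $\bar w$ is tame and supported on $S$, and that some $\tau>0$ satisfies
\[
Q(\bar w)=\delta\tau+o(1),\qquad (w_j^*-\bar w_j)/\tau\in\partial\varphi_j(\bar w_j)\quad\text{for }j\in S.
\]
Then the interpolator $w^\circ$ of Lemma~\ref{lem:geom}(c) is tame, and $|w_J^\circ|_2=o(1)$. Every tame interpolator $w$ satisfies
\[
F(w)-F(w^\circ)\ge c\,|w-\bar w|_2^2-o(1),
\]
where $c>0$ depends only on $\sigma$, $\delta$, $A_+$ and the tameness bounds.
\end{lemma}

\begin{proof}
Parts (b) and (c) of Lemma~\ref{lem:geom} give $Q(w^\circ)\le(1+o(1))Q(\bar w)$. Since $Q(w^\circ)^2=Q(\bar w)^2+\delta|w_J^\circ|_2^2$, we get $|w_J^\circ|_2=o(1)$. The same two parts and the subgradient condition give
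\[
F(w)-F(w^\circ)\ge\tau^{-1}\langle w^*-\bar w,\,w-\bar w\rangle+Q(w)-Q(\bar w)-o(1).
\]
With respect to $\langle\cdot,\cdot\rangle$, the gradient of $Q$ at $\bar w$ is $\delta(\bar w-w^*)/Q(\bar w)=(\tau^{-1}+o(1))(\bar w-w^*)$. The Hessian of $Q$ at $w$ is at least $\sqrt\delta\,\sigma^2(\sigma^2+|w-w^*|_2^2)^{-3/2}$ times the identity. Expand $Q$ around $\bar w$. The linear terms cancel up to $o(1)$, and the quadratic term gives the claim.
\end{proof}

\subsection{Decoupling the Spectral Regularizer}

Let $\Psi(s)=\tr f(G(s))$. Its partial derivatives are $c_j(s):=X_j^\top a(G(s))X_j$.

\begin{lemma}\label{lem:decouple}
For all tame $p,s\ge0$,
\[
\frac1k\sum_jp_j\,|c_j(s)-a(s_j)|=o(1),\qquad \Psi(s)=\sum_jf(s_j)+o(k).
\]
\end{lemma}

\begin{proof}
Let $e_j=X_j/\|X_j\|_2$ and $\tilde s_j=\|X_j\|_2^2s_j$. Let $\omega_j$ be the spectral measure of $G=G(s)$ at $e_j$, so that $c_j=\|X_j\|_2^2\int a\,\dd\omega_j$. Its mean is
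\[
\int\lambda\,\dd\omega_j=\tilde s_j+r_j,\qquad r_j:=\sum_{l\ne j}s_l(e_j^\top X_l)^2 .
\]
We have $G\succeq\tilde s_je_je_j^\top$. The square root is operator monotone, so $\int\sqrt\lambda\,\dd\omega_j\ge\sqrt{\tilde s_j}$. Together these facts give
\[
\int\big(\sqrt\lambda-\sqrt{\tilde s_j}\big)^2\,\dd\omega_j\le r_j .
\]
The profile is continuous on $[0,\infty]$. So for each $\epsilon>0$ there is $C_\epsilon$ with $|a(\lambda)-a(\lambda')|\le\epsilon+C_\epsilon(\sqrt\lambda-\sqrt{\lambda'})^2$. For the same reason, $\sup_\lambda|x\,a(x\lambda)-a(\lambda)|\to0$ as $x\to1$. By Lemma~\ref{lem:geom}(a),
\[
|c_j(s)-a(s_j)|\le2\epsilon+2C_\epsilon r_j+o(1)
\]
uniformly in $j$. Multiply by $p_j/k$, sum, apply Lemma~\ref{lem:geom}(d), and let $\epsilon\to0$. This proves the first claim. The second follows from the first and the identity $\Psi(s)=\int_0^1\sum_js_jc_j(xs)\,\dd x$.
\end{proof}

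\subsection{The Flow as a Family of Weighted Problems}

\begin{lemma}\label{lem:mirror}
The Slow ODE has a solution for all $t\ge0$. Uniformly in $t$, the vectors $s(t)$ and $w(t)$ are tame and $\big|s(t)-|w(t)|\big|_2=o(1)$. Let
\[
C_j(t):=\Lambda_j/\Lambda+\int_0^tc_j(s(t'))\,\dd t' .
\]
Then $\langle C(t),|w(t)|\rangle\le\langle C(t),|w'|\rangle+o(1)$ for every tame interpolator $w'$.
\end{lemma}

\begin{proof}
Let $\nu(t)$ be the Lagrange multiplier of the constraint $Xw=Y$. In our units, \eqref{eq:ode} reads $\dot u_j=-\frac\Lambda2(c_j-X_j^\top\nu)u_j$ and $\dot v_j=-\frac\Lambda2(c_j+X_j^\top\nu)v_j$. Equivalently,
\begin{equation}\label{eq:mirror}
\frac{\dd}{\dd t}\log z_j^\pm=\Lambda\big(-c_j(s)\pm X_j^\top\nu\big).
\end{equation}
The function $\Psi(s(t))$ is nonincreasing and is at least $(\inf a)\sum_j\|X_j\|_2^2s_j$, so $z$ is bounded. Also $z_j^+z_j^-=e^{-2\Lambda C_j(t)}$ is bounded below on finite intervals. Thus the solution stays in a compact subset of $\Gamma$ on finite intervals, and it exists for all time. The same identity gives $0\le s_j-|w_j|\le2e^{-\Lambda/2}$, which is smaller than any power of $1/d$.

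Integrating \eqref{eq:mirror} gives $\log z_j^\pm(t)=-\Lambda C_j(t)\pm X_j^\top\nu_t$ for some vector $\nu_t$. These are the optimality conditions for minimizing the convex function
\[
\Phi_t(z)=\sum_jC_j(t)(z_j^++z_j^-)+\frac1\Lambda\sum_{j,\pm}z_j^\pm(\log z_j^\pm-1)
\]
subject to $z\ge0$ and $X(z^+-z^-)=Y$. Compare $z(t)$ with the positive and negative parts of $w'$. For the latter, the last sum is at most $O(k\log d)$. For $z(t)$, use $x(\log x-1)\ge-x\log d-1/d$. We obtain
\[
\langle C(t),s(t)\rangle-\frac{\log d}\Lambda|s(t)|_1\le\langle C(t),|w'|\rangle+o(1).
\]
Every $C_j(t)$ lies between two positive constant multiples of $1+t$, and a tame interpolator exists by Lemma~\ref{lem:geom}(c). Hence $|s(t)|_1=O(1)$. The remaining claims follow from Lemma~\ref{lem:geom}(b) and $|w|\le s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}}

\paragraph{The limiting system is well posed.}
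For a continuous $m:[A_-,A_+]\to[\inf a,\sup a]$, equation \eqref{eq:tau} is equivalent to
\begin{equation}\label{eq:tau2}
\delta=\sigma^2/\tau^2+\E\min\{A/\tau,\ m(A)\}^2 .
\end{equation}
The right side is continuous and strictly decreasing in $\tau$, from $\infty$ to $0$. So there is a unique solution, and it satisfies $\sigma^2\le\delta\tau^2\le\sigma^2+A_+^2$. On this interval the slope of $\sigma^2/\tau^2$ is bounded away from zero. Hence $\tau$ is a Lipschitz function of $m$ in the uniform norm. Picard iteration in \eqref{eq:m} preserves the range of $m$, because $a(0)=1$. It gives a unique global solution, jointly continuous in $(t,A)$.

\paragraph{Comparison with the flow.}
For $j\in S$, define
\[
\bar m_j(t)=m(t,A_j),\qquad \bar w_j(t)=\sign(w_j^*)\big(A_j-\tau(t)\bar m_j(t)\big)_+ .
\]
For $j\in J$, set $\bar m_j=1$ and $\bar w_j=0$. Then for every $j\in[d]$,
\begin{equation}\label{eq:mbar}
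(1+t)\,\bar m_j(t)=1+\int_0^ta(|\bar w_j(t')|)\,\dd t' .
\end{equation}
By the law of large numbers and uniform continuity, $\cR(\bar w(t))=R_a(t)+o(1)$ uniformly on $[0,T]$, with probability tending to one. Thus $Q(\bar w(t))=\delta\tau(t)+o(1)$. Moreover, $(w_j^*-\bar w_j)/\tau=\sign(w_j^*)\min\{A_j/\tau,\bar m_j\}$ is a subgradient of $\varphi_j=\bar m_j|\cdot|$ at $\bar w_j$. So Lemma~\ref{lem:growth} applies with $F(w)=\langle\bar m(t),|w|\rangle$.

Let $\mathcal D(t)=|w(t)-\bar w(t)|_2$ and $p=|w(t)|-|w^\circ(t)|$. The vector $p$ is tame, and $|p|_2\le\mathcal D(t)+o(1)$. Lemma~\ref{lem:growth} gives $c\,\mathcal D(t)^2\le\langle\bar m(t),p\rangle+o(1)$. Lemma~\ref{lem:mirror} gives $\langle C(t),p\rangle\le o(1)$. Combining these with \eqref{eq:mbar}, we get
\[
c\,\mathcal D(t)^2\le\int_0^t\frac1k\sum_j|p_j|\,\big|a(|\bar w_j(t')|)-c_j(s(t'))\big|\,\dd t'+o(1).
\]
By Lemma~\ref{lem:decouple}, we may replace $c_j(s(t'))$ by $a(s_j(t'))$. The Lipschitz property of $a$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:mirror} then give a constant $c'$ with
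\[
\mathcal D(t)^2\le c'\,\mathcal D(t)\int_0^t\mathcal D(t')\,\dd t'+o(1),\qquad\text{and hence}\qquad \mathcal D(t)\le c'\int_0^t\mathcal D(t')\,\dd t'+o(1).
\]
All error terms are uniform on $[0,T]$. Gronwall's inequality gives $\sup_{t\le T}\mathcal D(t)=o(1)$, which proves the claim for $w(t)$.

For fixed $d$, Theorem~\ref{thm:ode} applies conditionally on almost every dataset and checkpoint. By dominated convergence, for small enough $\eta$ the risk of every register is within $1/d$ of $\cR(w(t))$ on $[0,T]$ with probability at least $1-1/d$. This proves the last claim. \qed

\section{Proofs for the Effect of Communication}\label{app:effect}

\subsection{Proof of Theorem~\ref{thm:when}}

By \eqref{eq:rsgd}, the hypothesis says that $\PP(A>\tau_0)>0$. Suppose that $a>1$ on $(0,\infty)$. Then $m\ge1$ by \eqref{eq:m}. If $A>\tau_0$, the argument of $a$ in \eqref{eq:m} is positive for small $t'$, so $m(t,A)>1$ for every $t>0$. The right side of \eqref{eq:tau2} at $\tau=\tau_0$ therefore exceeds $\delta$, and $\tau(t)>\tau_0$.

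If $a<1$ on $(0,\infty)$, these inequalities reverse. If $a\equiv1$, then $\tau\equiv\tau_0$. Now apply Proposition~\ref{prop:profile}, noting that $\kappa-1$ has the sign of $\frac{K-1}{K+1}-\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:long}}

The ratio $(A-x_\tau(A))/\tau=\min\{A/\tau,\,a(x_\tau(A))\}$ is continuous and nonincreasing in $\tau$. Let $\Theta(\tau)$ be its second moment, so that $\Theta(0+)=\E a(A)^2$ and $\Theta(\infty)=0$. The equation for $\tau_\infty$ is $\delta=\sigma^2/\tau^2+\Theta(\tau)$, which has a unique solution.

Let $\bar w_j=\sign(w_j^*)\,x_{\tau_\infty}(A_j)$ on $S$, and $\bar w_j=0$ on $J$. The law of large numbers gives $\cR(\bar w)=R_a^\infty+o(1)$. Since $a$ is nondecreasing, Lemma~\ref{lem:growth} applies with $\varphi_j=f(|\cdot|)$ and $\tau=\tau_\infty$. Let $z^\circ$ consist of the positive and negative parts of $w^\circ$, and consider
\[
\mathcal B(t)=\sum_{j,\pm}\Big(z_j^{\circ\pm}\log\frac{z_j^{\circ\pm}}{z_j^\pm(t)}-z_j^{\circ\pm}+z_j^\pm(t)\Big)\ge0 .
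\]
The optimality conditions for $z(0)$ give $\mathcal B(0)=\Lambda(\Phi_0(z^\circ)-\Phi_0(z(0)))=O(\Lambda k)$. Differentiate $\mathcal B$ using \eqref{eq:mirror}. The multiplier drops out because both $w(t)$ and $w^\circ$ interpolate. Since $f$ is convex, so is $\Psi$, and
\[
\dot{\mathcal B}=-\Lambda\sum_jc_j(s)(s_j-|w_j^\circ|)\le-\Lambda\big(\Psi(s)-\Psi(|w^\circ|)\big).
\]
As $\Psi(s(t))$ is nonincreasing, it follows that $\Psi(s(t))-\Psi(|w^\circ|)\le O(k/t)$.

We have $x\le f(x)\le x+O(x^2)$ and $|w_J^\circ|_2=o(1)$. So Lemma~\ref{lem:decouple} gives $\Psi(s(t))/k\ge F(w(t))-o(1)$ and $\Psi(|w^\circ|)/k\le F(w^\circ)+o(1)$. Lemma~\ref{lem:growth} now yields $|w(t)-\bar w|_2^2\le O(1/t)+o(1)$ uniformly in $t$. This proves the first claim.

If $\delta>\Theta(0+)$, then $\tau_\infty^2\le\sigma^2/(\delta-\Theta(0+))$, which vanishes with $\sigma$. If $\delta<\Theta(0+)$, choose $\tau_1>0$ with $\Theta(\tau_1)>\delta$. Then $\tau_\infty>\tau_1$ for every $\sigma$, so $R_a^\infty\ge\delta\tau_1^2-\sigma^2$.

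Finally, for an averaging protocol, $x=x_{\tau_\infty}(A)$ satisfies $(K-1)\psi(2\alpha x)\le A/\tau_\infty\le A_+\sqrt\delta/\sigma$. Hence $x\to0$ uniformly as $K\to\infty$, and $R_a^\infty=\E(A-x)^2\to\E A^2$. \qed

\subsection{Proof of Theorem~\ref{thm:best}}

\paragraph{No protocol goes below $R_\star$.}
If $\PP(A>\tau_\star)=0$, then $\tau\equiv\tau_\star$ solves the system, with $m\equiv1$ on the support of $\mu$. In this case $R_a\equiv R_\star$.

Otherwise, $\E\min\{A,\tau_\star\}^2>U(\tau_\star)$, so $\tau(0)>\tau_\star$ by \eqref{eq:tau2}. Suppose that $\tau$ first equals $\tau_\star$ at time $t$. For $A\le\tau_\star$, the constant function $1$ solves the scalar equation \eqref{eq:m} on $[0,t]$, because $a(0)=1$. By uniqueness, $m(t,A)=1$ for these $A$. Since $m>0$, equation \eqref{eq:tau} gives
\[
\delta\tau_\star^2=\sigma^2+U(\tau_\star)+\E\big[\min\{A,\tau_\star m(t,A)\}^2\,\one\{A>\tau_\star\}\big]>\sigma^2+U(\tau_\star).
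\]
This contradicts $\Delta(\tau_\star)=\delta$.

\paragraph{Block momentum approaches $R_\star$.}
As $\beta\to1$ and $\alpha\to\infty$, the profile \eqref{eq:kappa} is eventually nonincreasing, and $a(\epsilon)\to0$ for each $\epsilon>0$. In particular, $m\le1$. Let $\bar\tau$ be the upper limit of $\tau(t)$ as $(\alpha,\beta,t)\to(\infty,1,\infty)$. It is finite and positive.

Fix $\epsilon>0$. There is $t_0$ such that $\tau(t)\le\bar\tau+\epsilon$ for all $t\ge t_0$, all large $\alpha$ and all $\beta$ close to one. For $A>\bar\tau+2\epsilon$, the argument of $a$ in \eqref{eq:m} is then at least $\epsilon$ after time $t_0$. Thus
\[
m(t,A)\le\frac{1+t_0}{1+t}+a(\epsilon)\to0 .
\]
Pass to the limit in \eqref{eq:tau} along a sequence with $\tau(t)\to\bar\tau$. This gives $\delta\bar\tau^2\le\sigma^2+U(\bar\tau+2\epsilon)$. Letting $\epsilon\to0$ and using right-continuity, we obtain $\Delta(\bar\tau)\ge\delta$. Hence $\bar\tau\le\tau_\star$, and the first part gives the matching lower bound. \qed

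\subsection{Proof of Theorem~\ref{thm:bayes}}

We now display the dependence of $R_\star$ and $\tau_\star$ on $\delta$. Define
\[
g_\star(\delta)=\log\big(1+R_\star(\delta)/\sigma^2\big),\qquad g_d(\delta)=\log\big(1+\mathsf B_{\lfloor2\delta kL\rfloor}/\sigma^2\big).
\]
The functions $g_d$ are nonincreasing and uniformly bounded.

\paragraph{Step 1: An upper bound.}
Use the estimator $w(t)$ of block momentum with $\Lambda_j=\Lambda=\log^2d$, and project it onto the ball $|w|_2\le A_+$. This ball contains $w^*$, so the projection does not increase the risk, and it makes the risk bounded. Theorems~\ref{thm:curve} and~\ref{thm:best} then give $\limsup_d\mathsf B_n\le R_\star(\delta)$ whenever $n/(2kL)\to\delta$. In particular,
\begin{equation}\label{eq:upper}
\limsup_{d\to\infty}g_d(\delta)\le g_\star(\delta)\quad\text{for every }\delta>0 .
\end{equation}

\paragraph{Step 2: The area under $g_\star$ is one.}
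An atom of $\mu$ would make $\Delta$ jump upward. So $U$ and $\Delta$ are continuous, $\tau_\star$ is the inverse function of $\Delta$, and $g_\star$ is continuous. We have
\[
g_\star(\delta)=\int\one\{\Delta(\tau)\ge\delta\}\,\frac{\dd U(\tau)}{\sigma^2+U(\tau)},\qquad \dd U(\tau)=\tau^2\mu(\dd\tau).
\]
By Fubini's theorem,
\begin{equation}\label{eq:area}
\int_0^\infty g_\star(\delta)\,\dd\delta=\int\frac{\Delta(\tau)\,\tau^2}{\sigma^2+U(\tau)}\,\mu(\dd\tau)=1 .
\end{equation}
Fix $\delta_1$ so large that $\tau_\star(\delta_1)<A_-$. Then $g_\star=0$ on $[\delta_1,\infty)$.

\paragraph{Step 3: The area under $g_d$ is at least $1-o(1)$.}
Let $\mathcal Z_i$ denote the first $i$ examples, and let $n_1=\lfloor2\delta_1kL\rfloor$. Predicting $y_{i+1}$ with the posterior mean of $w^*$ given $\mathcal Z_i$ has mean square error $k(\sigma^2+\mathsf B_i)$. Given $w^*$ and $x_{i+1}$, the label is Gaussian with variance $k\sigma^2$. The Gaussian distribution maximizes entropy for a given second moment, so
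\[
I(w^*;y_{i+1}\mid x_{i+1},\mathcal Z_i)\le\tfrac12\log(1+\mathsf B_i/\sigma^2).
\]
Since $x_{i+1}$ is independent of $(w^*,\mathcal Z_i)$, the chain rule gives
\begin{equation}\label{eq:info}
I(w^*;\mathcal Z_{n_1})\le kL\int_0^{\delta_1}g_d(\delta)\,\dd\delta .
\end{equation}

We next bound this information from below. Step 1 gives $\mathsf B_{n_1}\to0$. Let $\hat S$ index the $k$ entries of largest magnitude of the posterior mean given $\mathcal Z_{n_1}$, and let $r=|S\setminus\hat S|$. Pair each index of $S\setminus\hat S$ with one of $\hat S\setminus S$. Each pair contributes at least $A_-^2/2$ to the squared error, so $\E r=o(k)$.

Given $\hat S$, the set $S$ is determined by $S\cap\hat S$, which takes at most $2^k$ values, and by $r$ further indices. Since $\log\binom dr\le r(L+1)+k$, the conditional entropy of $S$ given $\hat S$ is at most $O(k)+(L+1)\E r=o(kL)$. The entropy of $S$ is $\log\binom dk\ge kL$. Therefore
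\[
I(w^*;\mathcal Z_{n_1})\ge I(S;\hat S)\ge(1-o(1))kL,
\]
and \eqref{eq:info} gives $\int_0^{\delta_1}g_d\ge1-o(1)$.

\paragraph{Step 4: The two curves agree.}
By \eqref{eq:upper} and dominated convergence, $\int_0^{\delta_1}(g_d-g_\star)_+\to0$. Together with \eqref{eq:area} and Step 3, this gives $\int_0^{\delta_1}|g_d-g_\star|\to0$.

Now let $n/(2kL)\to\delta$, and take $\delta_1>\delta+2$. For $\epsilon\in(0,1)$ and large $d$, monotonicity of the Bayes risk gives
\[
\log(1+\mathsf B_n/\sigma^2)\ge\frac1\epsilon\int_{\delta+\epsilon}^{\delta+2\epsilon}g_d\ \longrightarrow\ \frac1\epsilon\int_{\delta+\epsilon}^{\delta+2\epsilon}g_\star .
\]
Letting $\epsilon\to0$ gives $\liminf_d\mathsf B_n\ge R_\star(\delta)$. With Step 1, this proves $\mathsf B_n\to R_\star(\delta)$. The statement about block momentum follows from Theorem~\ref{thm:best}. \qed

\end{document}
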